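\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\dcut}{\delta_{\square}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Wt}{\widetilde{\mathcal{W}}}
\newcommand{\Lab}{\mathcal{L}}

\title{How Many Vertex Orderings Does a Graph Neural Network Need in Order to Transfer?}
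\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The transferable graph neural networks of Neuman and Bramburger give the $l$th of $n$ vertices the position $(l-1)/n$ as its input. They therefore need the vertices to arrive in an order that matches the limiting graphon. We ask whether such an order can be computed from the graph alone. We show that it cannot, and we determine how many candidate orders are required. If every graph is assigned a list of orderings, then the least list size that allows transfer with error $\eps$ along every convergent graph sequence is $2^{\Theta(1/\eps^2)}$. For large random graphs, the best success probability that one ordering can guarantee over all graphons is $2^{-\Theta(1/\eps^2)}$. In particular, no choice of a graphon for each graph limit is continuous in the cut norm. The lower bounds come from a Borsuk--Ulam type theorem for projective representations, and the upper bounds from an estimate of the dimension of graphon space at scale $\eps$.
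\end{abstract}

\paragraph{Key words:} graphon, graph neural network, transferability, vertex ordering, canonicalization, cut norm, Borsuk--Ulam theorem

\section{Introduction}

A graph neural network (GNN) is called transferable if its weights can be moved from one large graph to a similar one with little change in the output. Graphons, the limits of dense graphs \cite{BCLSV,Lovasz}, make this precise: along a convergent sequence of graphs, the outputs should approach the output of a graphon neural network (WNN) on the limit \cite{Ruiz,Maskey}.

Neuman and Bramburger \cite{NB} construct an explicit two-layer GNN of this kind. Its distinctive feature is the input. The $l$th of $n$ vertices is given only the number $x_l=(l-1)/n$, and the filter multiplies the adjacency matrix entrywise by a function of these positions. The one-dimensional input is what frees their network from the dimension of the data. It also makes the output depend on the order of the vertices. In their theorems the graphs are generated from a graphon at the points $x_l$, so the right order comes with the graph. An observed graph has no such order, and its limit is usually unknown. This leads to the question studied here.

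\begin{quote}
\emph{Can the positions be computed from the graph alone, so that the networks transfer along every convergent sequence? If not, how many candidate orderings per graph are needed?}
\end{quote}

There are reasons to expect that one ordering is enough. The graphs in a convergent sequence can always be ordered so that they converge in the cut norm \cite{BCLSV}, although that ordering uses the limit. Sorting by degree works when the degree function is strictly monotone \cite{ChanAiroldi}, and methods that order or identify latent positions in other classes continue to be developed \cite{JLS,SoganRebafka}. Moreover, the analogous problem for point clouds has a positive answer. By a theorem of Blackwell and Dubins \cite{BD}, one can assign to each probability measure on a Polish space a random variable on $[0,1]$ with that law, continuously in the measure.

For general graphons less is known. Janson \cite{JansonCounter} notes that a canonical graphon for each graph limit would be desirable, and shows that sorting by degree does not provide one. Borgs, Chayes and Lov\'asz \cite{BCL} construct a canonical random representative, and Orbanz and Szegedy \cite{OS} prove that a representative can be chosen in a Borel measurable way. The closest negative results are those of Dym, Lawrence and Siegel \cite{DLS}. For clouds of a fixed number $n$ of points in dimension at least two, they prove that there is no continuous canonical ordering, and that continuous weighted families of orderings must have size at least linear in $n$. Those results concern exact continuity at fixed $n$. They allow the jumps to vanish as $n\to\infty$, and the Blackwell--Dubins theorem shows that for point clouds the obstruction does disappear in the limit.

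We show that for graphs there is an obstruction that survives in the limit, and we find its size. Our results are the following.
\begin{enumerate}
\item Transfer with error $\eps$ along all convergent sequences requires $2^{c/\eps^2}$ orderings per graph, even if the limits satisfy the regularity assumption of \cite{NB}. On random graphs of any given size, every randomized ordering rule succeeds with probability at most $2^{-c/\eps^2}$ for some graphon.
\item Both bounds are attained, up to the constant in the exponent. By comparison, the obvious list, with one ordering for each graphon in the $\eps$-net given by the weak regularity lemma, is doubly exponential.
\item Error zero can be reached with lists whose size tends to infinity arbitrarily slowly. It can be reached with one ordering if a rate of convergence is prescribed in advance.
\end{enumerate}

Several ideas come from other settings. Lists of orderings are related to the frames of \cite{Puny,DLS}. Measuring instability by a list size or by the largest probability of an outcome, and bounding these topologically, follows the theory of replicable learning \cite{CMY,CCMY,Dixon}. Graphons with exponentially many vertex types, separated by their adjacencies to a small number of blocks, were used for lower bounds in cut distance by Klopp and Verzelen \cite{KV}. Our topological lemma combines the cup product method \cite{FH} with the principle that twisted vector bundles cannot have small rank, which underlies the topological period--index problem \cite{AW}; the groups involved are those of \cite{Quillen}. The upper bound uses spectral truncation as in \cite{Szegedy} and the comparison of Gaussian mixtures through their moments as in \cite{WuYang}.

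Section~\ref{sec:prelim} introduces the networks and the ordering rules. Section~\ref{sec:results} states the three theorems and their consequences. The proofs occupy Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:exact}, and Section~\ref{sec:discussion} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The cardinality of a finite set $X$ is $\#X$, and the Lebesgue measure of $A\subset[0,1]$ is $|A|$. The letters $c,C$ denote positive universal constants, which may change from line to line. Graphs are simple and have vertex set $[n]$ for some $n=n(G)$. An \emph{ordering} of $G$ is a graph on $[n(G)]$ that is isomorphic to $G$.

\subsection{Graphons}

Let $\mathcal{W}$ be the set of graphons, that is, of symmetric measurable functions $[0,1]^2\to[0,1]$, identified when equal almost everywhere. The step graphon $W_G$ of a graph $G$ takes the value of the $(l,l')$ entry of its adjacency matrix on $I_l\times I_{l'}$, where $I_l=[(l-1)/n,l/n)$. For a bounded symmetric kernel $U$ let $T_Ug(x)=\int_0^1U(x,y)g(y)\dd y$. We use the cut norm in the form
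\[
\cut{U}:=\sup\{\|T_Ug\|_{L^1}\;:\;g:[0,1]\to[-1,1]\},
\]
which is within a factor $4$ of the version defined by rectangles. We have $\cut U\le\|U\|_{L^1}$. When $|U|\le1$, interpolation shows that the operator norm on $L^2$ satisfies
\begin{equation}\label{eq:op}
\cut U\le\op{T_U}\le C\cut U^{1/2}.
\end{equation}

The cut distance is $\dcut(U,W)=\inf_\varphi\cut{U-W(\varphi(\cdot),\varphi(\cdot))}$, where $\varphi$ ranges over measure preserving bijections of $[0,1]$. We call $W^*$ a \emph{version} of $W$ if $\dcut(W^*,W)=0$. Identifying versions gives the space $\Wt$ of graph limits. We write $G_j\to W$ if $n(G_j)\to\infty$ and $\dcut(W_{G_j},W)\to0$. The random graph $\mathbb{G}(n,W)$ is obtained by drawing independent uniform points $X_1,\dots,X_n$ and joining $l\neq l'$ independently with probability $W(X_l,X_{l'})$.

We use three standard facts.
\begin{enumerate}[(F1)]
\item The space $(\Wt,\dcut)$ is compact \cite[Theorem~9.23]{Lovasz}. The distance $\dcut(U,W)$ is also the infimum, over couplings of two uniform points, of the cut norm of the difference of the two kernels pulled back to the coupling \cite[Theorem~6.9]{Janson}.
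\item If $G_j\to W$ and $W^*$ is a version of $W$, then there are orderings $H_j$ of $G_j$ with $\cut{W_{H_j}-W^*}\to0$ \cite[Theorem~11.59]{Lovasz}.
\item There is a universal $C_0$ such that, with $r_n=C_0/\sqrt{\log n}$, for every $W$ and $n\geq2$ the graph $G\sim\mathbb{G}(n,W)$ satisfies $\dcut(W_G,W)\le r_n$ with probability at least $1-\exp(-n/(2\log n))$ \cite[Lemma~10.16]{Lovasz}.
\end{enumerate}

\subsection{Networks that read positions}

Let $\rho_i(y)=\mathrm{ReLU}(y-i/2N)$ for $0\le i<2N$. A \emph{network} $\Psi$ consists of a width $2N$, weights $\beta_i$, and bounded Riemann integrable masks $\mathcal{G}_i$ on $[0,1]^2$. On a graph $H$ with adjacency matrix $\mathbf{A}$, and on a graphon $U$, its outputs are
\begin{align*}
\Psi_H(x)&=\sum_{i=0}^{2N-1}\frac{\beta_i}{n}\sum_{l'=1}^n\mathcal{G}_i(x_l,x_{l'})[\mathbf{A}]_{ll'}\,\rho_i(x_{l'}),\qquad x\in I_l,\\
\Psi_U(x)&=\sum_{i=0}^{2N-1}\beta_i\int_0^1\mathcal{G}_i(x,y)U(x,y)\rho_i(y)\dd y.
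\end{align*}
This is the architecture of \cite[Section~2.5]{NB}, with the weights and masks left free. There the weights are samples of a bandlimited signal and the masks come from a regularized sampling kernel.

We call $\Psi$ \emph{plain} if all masks equal $1$ and $\sum_i\beta_i\rho_i$ takes values in $[-1,1]$. For graphs $H_j$ with $n(H_j)\to\infty$ and a graphon $U$, the \emph{transfer error} is
\[
\err(\{H_j\},U):=\sup_{\Psi\text{ plain}}\ \limsup_{j\to\infty}\|\Psi_{H_j}-\Psi_U\|_{L^1}.
\]
The network is fixed before the limit is taken, so a small transfer error is a weak requirement. Closeness in cut norm is a strong one, as the next lemma shows.

\begin{lemma}\label{lem:net}
Let $n(H_j)\to\infty$ and $\Delta_j=W_{H_j}-U$.
\begin{enumerate}[(a)]
\item We have $\err(\{H_j\},U)=\sup_{|g|\le1}\limsup_j\|T_{\Delta_j}g\|_{L^1}\le\limsup_j\cut{\Delta_j}$.
\item For every network $\Psi$ and $\theta>0$ there is a constant $C_{\Psi,\theta}$, independent of $\{H_j\}$ and $U$, such that $\limsup_j\|\Psi_{H_j}-\Psi_U\|_{L^1}\le\theta+C_{\Psi,\theta}\limsup_j\cut{\Delta_j}$.
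\end{enumerate}
\end{lemma}

\subsection{Ordering rules}

\begin{definition}
A \emph{$k$-list rule} assigns to every graph $G$ orderings $R_1(G),\dots,R_k(G)$. It is \emph{$\eps$-transferable} if, whenever $G_j\to W$, one can select $H_j\in\{R_1(G_j),\dots,R_k(G_j)\}$ and a version $W^*$ of $W$ such that $\err(\{H_j\},W^*)\le\eps$. We let $\mathcal{N}(\eps)$ be the least $k$ for which such a rule exists. A \emph{randomized rule} assigns to every graph a probability distribution on its orderings.
\end{definition}

No regularity or efficiency is required of a rule. The selection and the version may depend on the whole sequence.

For a graph $G$ and a graphon $U$, let $M(G,U)$ be an ordering $H$ of $G$ that minimizes $\cut{W_H-U}$. All the rules that we construct match $G$ to a template $U$ in this way.

\begin{lemma}\label{lem:match}
Let $G_j\to W$, let $W^*$ be a version of $W$, and let $U_j$ be any graphons. Then $H_j=M(G_j,U_j)$ satisfies $\cut{W_{H_j}-W^*}\le2\cut{U_j-W^*}+o(1)$.
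\end{lemma}

Lemmas~\ref{lem:net} and~\ref{lem:match} are proved in Appendix~\ref{sec:app}.

\section{Main Results}\label{sec:results}

\subsection{Exponentially many orderings are necessary}

Call a graphon \emph{flat} if it is a step function with values in $[1/2,1]$ that equals $1/2$ on a band $\{|x-y|\le\kappa\}$ for some $\kappa>0$. Flat graphons satisfy \cite[Assumption~2.1]{NB}, with lower bound $1/2$ and any Lipschitz constant.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}[(a)]
\item For every $k$-list rule with $k\le2^{c/\eps^2}$ there are a flat graphon $W$ and graphs $G_j\to W$, of strictly increasing sizes, such that
\[
\err(\{H_j\},W^*)>\eps
\]
for every selection $\{H_j\}$ from the lists and every version $W^*$ of $W$.
\item For every randomized rule and every $n$ there is a flat graphon $W$ such that the ordering $H$ assigned to $\mathbb{G}(n,W)$ satisfies
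\[
\mathbb{P}\big(\cut{W_H-W^*}\le\eps\big)\le2^{-c/\eps^2}\qquad\text{for every version $W^*$ of $W$.}
\]
\end{enumerate}
\end{theorem}

\subsection{Exponentially many orderings are sufficient}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following hold for $0<\eps<1$.
\begin{enumerate}[(a)]
\item There is a $k$-list rule with $k\le2^{C/\eps^2}$ such that, whenever $G_j\to W$, there are an index $a\in[k]$ and a version $W^*$ of $W$ with
\[
\limsup_{j\to\infty}\cut{W_{R_a(G_j)}-W^*}<\eps.
\]
\item There are a randomized rule and a number $n_0(\eps)$ such that, for every $n\ge n_0(\eps)$ and every graphon $W$, the ordering $H$ assigned to $\mathbb{G}(n,W)$ satisfies
\[
\mathbb{P}\big(\cut{W_H-W^*}\le\eps\big)\ge2^{-C/\eps^2}\qquad\text{for some version $W^*$ of $W$.}
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:net}(a), the two theorems answer our question:
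\begin{equation}\label{eq:main}
2^{c/\eps^2}<\mathcal{N}(\eps)\le2^{C/\eps^2},\qquad0<\eps\le\eps_0.
\end{equation}
The lower bound tests one plain network at a time and allows the index to change from graph to graph. The upper bound controls the cut norm and uses one index for the whole sequence. Thus \eqref{eq:main} does not depend on either of these choices in the definition.

\subsection{Transfer with error zero}

By \eqref{eq:main}, no rule with bounded lists achieves error zero. Either of two small concessions is enough.

\begin{theorem}\label{thm:exact}
\begin{enumerate}[(a)]
\item Let $k(n)\geq 1$ tend to infinity. One can assign to every graph $G$ a list of at most $k(n(G))$ orderings so that, whenever $G_j\to W$, some selection from the lists converges in cut norm to a version of $W$.
\item Let $r(n)\in(0,1]$ tend to zero. There is a $1$-list rule $R$ such that, whenever $n(G_j)\to\infty$ and $\dcut(W_{G_j},W)\le r(n(G_j))$ for all large $j$, the graphons $W_{R(G_j)}$ converge in cut norm to a version of $W$.
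\end{enumerate}
In both cases the outputs of every network converge in $L^1$ to its output on that version.
\end{theorem}

\subsection{Ramifications of the results}

\begin{enumerate}
\item \emph{Positions require side information.} Naming one member of a list takes $\log_2k$ bits. By \eqref{eq:main}, the amount of advice needed to place the vertices of a large graph, with transfer error $\eps$, is $\Theta(\eps^{-2})$ bits.

\item \emph{Consistency is possible, but it cannot be uniform.} By (F3), the Borel--Cantelli lemma and Theorem~\ref{thm:exact}(b), a single rule makes $\mathbb{G}(n,W)$ converge almost surely in cut norm for every $W$. Theorem~\ref{thm:lower}(b) shows that no sample size works for all $W$. In fact, let $W$ be the graphon given there, and let $H'$ be any ordering of an independent sample of size at least $n$, chosen independently of $H$. Conditioning on $H'$ and using (F3) gives
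\[
\mathbb{P}\big(\cut{W_H-W_{H'}}\le\eps/2\big)\le2^{-c/\eps^2}+o(1)\qquad(n\to\infty).
\]
A training graph and a test graph that are ordered separately are then almost never aligned.

\item \emph{There is no continuous canonical graphon.} A \emph{lifting} is a map $\Xi:\Wt\to\mathcal{W}$ that selects a graphon from each class. Borel liftings exist \cite{OS}. Every lifting is, however, far from continuous, even for the cut norm.
\end{enumerate}

\begin{corollary}\label{cor:lift}
For every lifting $\Xi$ and $0<\eps\le\eps_0$ there is a graph limit with no neighborhood $O$ for which $\Xi(O)$ is covered by $2^{c/\eps^2}$ balls of radius $\eps/2$ in $(\mathcal{W},\cut\cdot)$.
\end{corollary}

\begin{proof}
Otherwise $\Wt$ has a finite cover by open sets $O$ whose images are each covered by $k\le2^{c/\eps^2}$ such balls. Let $\lambda>0$ be such that every ball of radius $\lambda$ lies in one of the sets. Given $G$, choose a set $O$ containing the $\lambda$-ball around $W_G$, and list $M(G,U)$ for the $k$ centers $U$ belonging to $O$. If $G_j\to W$, then the set chosen for $G_j$ eventually contains $W$, so one of its centers is within $\eps/2$ of $\Xi(W)$. By Lemmas~\ref{lem:match} and~\ref{lem:net} the rule is $\eps$-transferable, contrary to \eqref{eq:main}.
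\end{proof}

\begin{remark}
These results do not conflict with the theorems of \cite{NB}, in which the order is given. Our lower bound concerns the architecture and is witnessed by plain networks. We make no claim that the particular localized network of \cite{NB}, whose mask is built from a known graphon, fails.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We build a family of graphons $W_v$ whose parameter $v$ is determined by the graph limit only up to the action of an abelian group $Q$. The relabelings that realize this action commute only up to signs. An ordering rule then yields a family of covariance operators that is equivariant for a projective representation of $Q$. Topology forces the top eigenvalue to be highly degenerate at some $v$, and there the rule cannot concentrate near any one version.

\subsection{A family of graphons}

Fix an integer $p\ge1$, and set
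\[
t=p^2,\qquad L=64^t,\qquad Q=(\F_2^2)^t.
\]
We write elements of $Q$ as $h=(h_1,\dots,h_t)$. For $(\lambda,\mu)\in\F_2^2$ let
\[
\pi(\lambda,\mu)=\begin{pmatrix}0&1\\1&0\end{pmatrix}^{\lambda}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\mu}.
\]
These orthogonal matrices satisfy
\begin{equation}\label{eq:pauli}
\pi(\lambda,\mu)\pi(\lambda',\mu')=(-1)^{\mu\lambda'}\pi(\lambda+\lambda',\mu+\mu').
\end{equation}
They preserve the sets $\mathcal{U}_1=\{(\pm1,0),(0,\pm1)\}$ and $\mathcal{U}_2=\{-1,1\}^2$. Put $f_1=(1,0)$ and $f_2=(1,1)$.

\paragraph{Parameters.} Let $S$ be the set of probability vectors $v$ on $\{0,\dots,L\}\times Q$ such that, for each $s$, at most one $g\in Q$ has $v(s,g)>0$. We give $S$ the $\ell^1$ metric. It is the join of $L+1$ copies of $Q$, so it is a compact, $(L-1)$-connected polyhedron. The group $Q$ acts on it freely and isometrically by $(hv)(s,g)=v(s,g+h)$.

\paragraph{Vertex types.} Let $\Omega$ be the disjoint union of three singletons $\Omega_0,\Omega_1,\Omega_2$ and of
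\[
\Omega_3=[49t]\times\mathcal{U}_1,\qquad
\Omega_4=\{(s,b,u):0\le s\le L,\ b\in\{1,2\},\ u\in\mathcal{U}_b^{\,t}\}.
\]
Write $\ell(\omega)=r$ if $\omega\in\Omega_r$. Fix a bijection $i\mapsto(\alpha_1(i),\alpha_2(i))$ from $[49t]$ to $\{\frac1{7p},\frac2{7p},\dots,1\}^2$. Fix also $2(L+1)$ sign vectors $\xi^{s,b}=(\xi^{s,b}_i)_{t<i\le49t}$, any two of which differ in at least $12t$ places. They can be chosen greedily: by Hoeffding's inequality, a Hamming ball of radius $12t$ contains at most a fraction $e^{-6t}$ of $\{-1,1\}^{48t}$, and $e^{6t}>2(L+1)$.

Define a symmetric function $\Gamma_0:\Omega^2\to[-1,1]$ by
\begin{align*}
\Gamma_0(\omega,(i,w))&=\alpha_r(i)\qquad\text{for }\omega\in\Omega_r,\ r=1,2,\\
\Gamma_0((s,b,u),(i,w))&=\begin{cases}\langle u_i,w\rangle,&i\le t,\\ \xi_i^{s,b},&i>t,\end{cases}
\end{align*}
and by zero on all other unordered pairs. Let $\Gamma_1(\omega,\omega')=10(\ell(\omega)+\ell(\omega'))$ if $\ell(\omega),\ell(\omega')$ are distinct and nonzero, and $\Gamma_1(\omega,\omega')=0$ otherwise. Then $\Gamma=\Gamma_0+\Gamma_1$ has values in $[0,71]$. A \emph{labeling} is a measurable map $\phi:[0,1]\to\Omega$, and its graphon is
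\[
W^\phi(x,y)=\frac12+\frac{\Gamma(\phi(x),\phi(y))}{142}.
\]

\paragraph{Masses.} For $v\in S$, let $m_v$ be the probability measure on $\Omega$ that gives mass $1/5$ to each $\Omega_r$, is uniform on $\Omega_3$, and has the following conditional law on $\Omega_4$. Draw $(s,g)$ from $v$, draw $b$ uniformly, and set $u_i=\pm\pi(g_i)f_b$ with independent uniform signs.

Let $\Lab(v)$ be the set of labelings with law $m_v$. Their graphons are versions of one another. Since $\Gamma(\omega,\omega)=0$ and $\Gamma$ vanishes on $\Omega_0\times\Omega$, one of them is flat: give each type an interval, and separate these by intervals of type $\Omega_0$. We call this version $W_v$. For any graphon $U$,
\begin{equation}\label{eq:inf}
\dcut(U,W_v)=\inf_{\phi\in\Lab(v)}\cut{U-W^\phi}.
\end{equation}

\paragraph{Symmetries.} For $h\in Q$, let $\tau_h:\Omega\to\Omega$ replace each $u_i$ by $\pi(h_i)u_i$ on $\Omega_4$, send $(i,w)$ to $(i,\pi(h_i)w)$ for $i\le t$, and fix the other types. This map preserves $\Gamma$. By \eqref{eq:pauli} and the uniform signs, it sends $m_v$ to $m_{hv}$. Hence $W_{hv}$ is a version of $W_v$.

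\paragraph{Features.} For a labeling $\phi$ and $i\le t$, define $F_i(\phi)\in L^2([0,1];\R^2)$ by
\[
F_i(\phi)(x)=\begin{cases}\sqrt5\,u_i/|u_i|,&\phi(x)=(s,b,u)\in\Omega_4,\\0,&\phi(x)\notin\Omega_4.\end{cases}
\]
This is a unit vector when $\phi\in\Lab(v)$, and $F_i(\tau_h\circ\phi)=\pi(h_i)F_i(\phi)$. We compare a graphon $U$ with $W^\phi$ through
\[
d_\phi(U):=\max_{g:\Omega\to[-1,1]}\|T_{U-W^\phi}(g\circ\phi)\|_{L^1}\le\cut{U-W^\phi}.
\]
By convexity, the maximum may be restricted to the finitely many $g$ with values $\pm1$.

Two elementary properties will be used repeatedly.
\begin{enumerate}[(P1)]
\item A labeling in $\Lab(v)$ can be turned into one in $\Lab(v')$ by changing it on a set of measure at most $\|v-v'\|_1$. Indeed, $m_v$ is the image of $v$ under a fixed Markov kernel.
\item Changing $\phi$ on a set of measure $\mu$ changes $W^\phi$ by at most $\mu$ in $L^1$, changes $d_\phi(U)$ by at most $3\mu$, and changes $\langle F_i(\phi),F_i(\psi)\rangle$ by at most $10\mu$ for any labeling $\psi$.
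\end{enumerate}
In particular, $\dcut(W_v,W_{v'})\le\|v-v'\|_1$.

\subsection{No rule can concentrate}

The argument rests on two lemmas, proved in Subsections~\ref{sec:rigid} and~\ref{sec:top}. The first says that a version, known to accuracy $c/\sqrt t$, nearly determines most features up to sign.

\begin{lemma}\label{lem:rigid}
For all $v\in S$ and $\phi,\psi\in\Lab(v)$,
\[
\frac1t\sum_{i=1}^t\Big(1-|\langle F_i(\phi),F_i(\psi)\rangle|\Big)\le Cp\,d_\phi(W^\psi).
\]
\end{lemma}

For nonempty $I\subset[t]$, let $\pi_I(h)=\bigotimes_{i\in I}\pi(h_i)$. This matrix acts on $(\R^2)^{\otimes I}$. Through the values of functions, it also acts on
\[
\mathcal{H}_I=L^2([0,1];\R^2)^{\otimes I}=L^2\big([0,1]^I;(\R^2)^{\otimes I}\big).
\]

\begin{lemma}\label{lem:top}
For each nonempty $I\subset[t]$, let $v\mapsto\Sigma_I(v)$ be a continuous map from $S$ to the positive semidefinite operators of trace one on a fixed finite-dimensional $\pi_I$-invariant subspace of $\mathcal{H}_I$. Suppose that
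\begin{equation}\label{eq:equiv}
\Sigma_I(hv)=\pi_I(h)\Sigma_I(v)\pi_I(h)^{-1}\qquad\text{for all }h\in Q,\ v\in S.
\end{equation}
Then there is one $v\in S$ such that $\op{\Sigma_I(v)}\le2^{-\#I}$ for every $I$.
\end{lemma}

Together they give the following estimate.

\begin{proposition}\label{prop:core}
There is a universal $\delta_0\in(0,1)$ such that the following holds with $\eta=\delta_0/p$. For every randomized rule and every $n$ there is $v\in S$ such that the ordering $H$ assigned to $\mathbb{G}(n,W_v)$ satisfies
\begin{equation}\label{eq:core}
\mathbb{P}\big(\dcut(W_H,W_v)\le\eta\ \text{ and }\ d_\phi(W_H)\le\eta\big)\le2^{-t/4}
\end{equation}
whenever $\|v'-v\|_1\le\eta$ and $\phi\in\Lab(v')$.
\end{proposition}

\begin{proof}
Let $P_v$ be the law of the ordering assigned to $\mathbb{G}(n,W_v)$. It is a distribution on the finite set of graphs on $[n]$. It depends polynomially on $v$, and $P_{hv}=P_v$.

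Choose finitely many points $v_\nu\in S$ and a continuous partition of unity $\{\theta_\nu\}$ on $S$, with $\theta_\nu$ supported within distance $\eta$ of $v_\nu$. By \eqref{eq:inf}, for each graph $H$ on $[n]$ and each $\nu$ there is $\psi_{H,\nu}\in\Lab(v_\nu)$ with
\[
\cut{W_H-W^{\psi_{H,\nu}}}\le\dcut(W_H,W_{v_\nu})+\eta.
\]
Given $v$, draw $H$ from $P_v$. Independently draw $(h,\nu)$ with probability $\theta_\nu(hv)/\#Q$, and put $\psi=\tau_h\circ\psi_{H,\nu}$. Since $\tau_h$ preserves $\Gamma$, almost surely
\begin{equation}\label{eq:psi}
\psi\in\Lab(hv_\nu),\qquad\|hv_\nu-v\|_1\le\eta,\qquad\cut{W_H-W^\psi}\le\dcut(W_H,W_v)+2\eta.
\end{equation}

Let $F_I(\psi)=\bigotimes_{i\in I}F_i(\psi)$, and define
\[
\Sigma_I(v)=\mathbb{E}_v\big[F_I(\psi)F_I(\psi)^{\top}\big]
=\sum_{H,h,\nu}\frac{P_v(H)\theta_\nu(hv)}{\#Q}\,\pi_I(h)F_I(\psi_{H,\nu})F_I(\psi_{H,\nu})^{\top}\pi_I(h)^{-1}.
\]
These operators are positive semidefinite, have trace one, and are continuous in $v$. They act on the span of the finitely many vectors $\pi_I(h)F_I(\psi_{H,\nu})$, which is invariant. The signs in \eqref{eq:pauli} cancel under conjugation, so a shift of the summation variable $h$ gives \eqref{eq:equiv}. Fix the point $v$ supplied by Lemma~\ref{lem:top}.

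Let $\phi$ be as in the statement and put $a_i=\langle F_i(\phi),F_i(\psi)\rangle$. For nonempty $I$,
\[
\mathbb{E}_v\prod_{i\in I}a_i^2=\langle F_I(\phi),\Sigma_I(v)F_I(\phi)\rangle\le2^{-\#I}.
\]
We sum over all $I\subset[t]$ and use $2^z\le1+z$ on $[0,1]$ to obtain
\begin{equation}\label{eq:moment}
\mathbb{E}_v\,2^{\sum_ia_i^2}\le\mathbb{E}_v\prod_{i=1}^t(1+a_i^2)\le(3/2)^t.
\end{equation}

On the event in \eqref{eq:core}, the last inequality in \eqref{eq:psi} gives $d_\phi(W^\psi)\le4\eta$. By (P1) we can move $\psi$ into $\Lab(v')$ by changing it on a set of measure at most $2\eta$. Lemma~\ref{lem:rigid} and (P2) then give $\sum_i(1-|a_i|)\le C\delta_0t$. Choose $\delta_0$ so that $C\delta_0\le1/20$. Then $\sum_ia_i^2\ge0.9\,t$ on this event. By \eqref{eq:moment} and Markov's inequality, its probability is at most $(3/2)^t2^{-0.9t}\le2^{-t/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
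Let $\eps_0=\delta_0/16$, $c=\delta_0^2/512$ and $p=\lfloor\delta_0/(4\eps)\rfloor$. Then $\eta\ge4\eps$, $t\ge16$, and
\[
c/\eps^2\le t/8<t/4-1.
\]

For (b), take $W=W_v$ from Proposition~\ref{prop:core}. Given a version $W^*$, use \eqref{eq:inf} to choose $\phi\in\Lab(v)$ with $\cut{W^*-W^\phi}\le\eps$. If $\cut{W_H-W^*}\le\eps$, then $\dcut(W_H,W_v)\le\eps$ and $d_\phi(W_H)\le2\eps$. So \eqref{eq:core} applies.

For (a), consider the randomized rule that picks one of $R_1(G),\dots,R_k(G)$ uniformly. Let $v_n$ be the point given by Proposition~\ref{prop:core} for size $n$, and restrict $n$ to a subsequence along which $v_n\to v$. Call a graph $G$ on $[n]$ \emph{typical} if $\dcut(W_G,W_{v_n})\le r_n$. For large $n$ we have $\|v_n-v\|_1\le\eta$ and $r_n\le\eta$, and $\mathbb{G}(n,W_{v_n})$ is typical with probability at least $1/2$ by (F3). For any $\phi\in\Lab(v)$, the probability that it is typical and that some member $H$ of its list has $d_\phi(W_H)\le\eta$ is at most $k2^{-t/4}<1/2$. Thus there is a typical graph whose list has no such member.

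The set $\Lab(v)$ is separable for convergence in measure. Choose $\phi_1,\phi_2,\dots\in\Lab(v)$ so that every element of $\Lab(v)$ is the limit of a subsequence. By the preceding paragraph there are typical graphs $G_j$, of strictly increasing sizes, with
\begin{equation}\label{eq:diag}
d_{\phi_j}(W_{R_a(G_j)})>\eta\qquad\text{for all }a\in[k].
\end{equation}
They converge to the flat graphon $W_v$.

Suppose that $\err(\{H_j\},W^*)\le\eps$ for some selection and some version of $W_v$. Choose $\phi\in\Lab(v)$ with $\cut{W^*-W^\phi}\le\eps$. Since $d_\phi$ is a maximum over finitely many test functions, Lemma~\ref{lem:net}(a) gives $\limsup_jd_\phi(W_{H_j})\le2\eps<\eta$. By (P2), this contradicts \eqref{eq:diag} along a subsequence with $\phi_j\to\phi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

Put $\delta=p\,d_\phi(W^\psi)$. We may assume that $\delta$ is below a small universal constant, since otherwise the claim is trivial. Let
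\[
\Delta(x,y)=\Gamma(\phi(x),\phi(y))-\Gamma(\psi(x),\psi(y)).
\]
Then
\begin{equation}\label{eq:test}
\|T_\Delta(g\circ\phi)\|_{L^1}\le C\delta/p\qquad\text{for all }g:\Omega\to[-1,1].
\end{equation}
We show in turn that $\phi$ and $\psi$ nearly agree on $\ell$, on the index $i$, on the pair $(s,b)$, and on the features up to sign.

\paragraph{Step 1: the five parts.} The degree $\sum_{\omega'}\Gamma(\omega,\omega')m_v(\omega')$ is zero on $\Omega_0$, and is within $1$ of $4r+20$ on $\Omega_r$ for $r\ge1$. Degrees in different parts thus differ by at least $2$. Taking $g=1$ in \eqref{eq:test}, we see that $B_0=\{\ell\circ\phi\ne\ell\circ\psi\}$ has measure at most $C\delta/p$.

The maps $\ell\circ\phi$ and $\ell\circ\psi$ have the same law and agree off $B_0$, so they have the same law on $B_0$. We can therefore rearrange the values of $\psi$ within $B_0$ so that $\psi\in\Lab(v)$ and $\ell\circ\psi=\ell\circ\phi$. By (P2), this preserves \eqref{eq:test} with a larger constant and changes each inner product in the lemma by at most $C\delta$. We assume that it has been done, and write $A_r=\phi^{-1}(\Omega_r)=\psi^{-1}(\Omega_r)$. The term $\Gamma_1$ now cancels in $\Delta$. We use unprimed letters for the coordinates of $\phi$ and primed letters for those of $\psi$.

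\paragraph{Step 2: the indices.} For $y\in A_3$ and $r=1,2$,
\[
T_\Delta\chi_{A_r}(y)=\tfrac15\big(\alpha_r(i(y))-\alpha_r(i'(y))\big),
\]
where $\chi$ denotes an indicator function. If $i(y)\ne i'(y)$, one of these two numbers has modulus at least $1/(35p)$. Hence \eqref{eq:test} gives
\begin{equation}\label{eq:index}
|\{y\in A_3:i(y)\ne i'(y)\}|\le C\delta.
\end{equation}

\paragraph{Step 3: the pairs $(s,b)$.} The sets $Y_{i,w}=\phi^{-1}(i,w)$ divide $A_3$ into $196t$ cells of measure $1/(980t)$. Apply \eqref{eq:test} to a function $g$ that has independent random signs on $\Omega_3$ and vanishes elsewhere. The Cauchy--Schwarz and Khintchine inequalities give
\begin{equation}\label{eq:khin}
\sum_{i,w}\|T_\Delta\chi_{Y_{i,w}}\|_{L^1}
\le14p\,\Big\|\Big(\sum_{i,w}|T_\Delta\chi_{Y_{i,w}}|^2\Big)^{1/2}\Big\|_{L^1}
\le Cp\,\mathbb{E}\|T_\Delta(g\circ\phi)\|_{L^1}\le C\delta.
\end{equation}
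In the integral defining $T_\Delta\chi_{Y_{i,w}}(x)$, replace $\psi(y)=(i'(y),w'(y))$ by $(i,w'(y))$. By \eqref{eq:index}, this changes the left side of \eqref{eq:khin} by at most $C\delta$. Let $\bar w_{i,w}\in[-1,1]^2$ be the mean of $w'$ over $Y_{i,w}$. For $x\in A_4$ and $i\le t$ put
\[
e_i(x)=\sum_{w\in\mathcal{U}_1}\big|\langle u_i(x),w\rangle-\langle u_i'(x),\bar w_{i,w}\rangle\big|,\qquad E_i=\int_{A_4}e_i(x)\dd x.
\]
Restricting \eqref{eq:khin} to $x\in A_4$, we obtain
\begin{equation}\label{eq:decode}
\frac1t\sum_{i\le t}E_i+\frac1t\int_{A_4}\sum_{i>t}\big|\xi_i^{s(x),b(x)}-\xi_i^{s'(x),b'(x)}\big|\dd x\le C\delta.
\end{equation}
Distinct sign vectors differ in at least $12t$ places, so $B=\{x\in A_4:(s,b)\ne(s',b')\}$ has measure at most $C\delta$.

\paragraph{Step 4: the signs.} For each $s$, the vector $v$ charges at most one pair $(s,g)$. On the support of $m_v$, the pair $(s,b)$ therefore determines each $u_i$ up to sign. So for almost every $x\in A_4\setminus B$ we have $u_i'(x)=\sigma_i(x)u_i(x)$ with $\sigma_i(x)=\pm1$. It remains to show that $\sigma_i$ is nearly constant for most $i$.

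Let $X_1,X_2$ be the subsets of $A_4\setminus B$ on which $b=1$ and $b=2$. Their measures lie between $1/10-C\delta\geq1/20$ and $1/10$. Suppose that $x\in X_1$ and $\tilde x\in X_2$ have opposite signs, $\sigma:=\sigma_i(x)=-\sigma_i(\tilde x)$. Take $w=u_i(x)\in\mathcal{U}_1$. There is $w^\perp\in\mathcal{U}_1$, orthogonal to $w$, with $u_i(\tilde x)=\pm(w+w^\perp)$. Keeping only the term with this $w$ gives
\[
e_i(x)+e_i(\tilde x)\ge\big|1-\sigma\langle w,\bar w_{i,w}\rangle\big|+\big|1+\sigma\langle w+w^\perp,\bar w_{i,w}\rangle\big|
\ge2-|\langle w^\perp,\bar w_{i,w}\rangle|\ge1.
\]
Let $\mu_1,\mu_2\in[-1,1]$ be the means of $\sigma_i$ on $X_1,X_2$. The pairs with opposite signs make up a fraction $(1-\mu_1\mu_2)/2$ of $X_1\times X_2$. Integrating the last inequality over them gives $1-\mu_1\mu_2\le800E_i$. Since $|\mu_1+\mu_2|/2\ge\mu_1\mu_2$,
\[
|\langle F_i(\phi),F_i(\psi)\rangle|\ge5\big||X_1|\mu_1+|X_2|\mu_2\big|-5|B|\ge\frac{|\mu_1+\mu_2|}{2}-C\delta\ge1-800E_i-C\delta.
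\]
Averaging over $i\le t$ and using \eqref{eq:decode} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:top}}\label{sec:top}

All cohomology has coefficients in $\F_2$, so all cohomology rings are commutative. We use three standard facts; see \cite{Hatcher,MS}.
\begin{enumerate}[(T1)]
\item The ring $H^*(BQ)$ is a polynomial ring whose linear forms are the homomorphisms $Q\to\F_2$. Since $Q$ acts freely on the $(L-1)$-connected space $S$, the classifying map induces an injection $H^j(BQ)\to H^j(S/Q)$ for $j\le L$.
\item If finitely many open sets cover a space, and each is assigned a cohomology class that restricts to zero on it, then the product of these classes is zero.
\item If $E$ is a real vector bundle of rank $q$ and $\Lambda$ is a real line bundle, then their Stiefel--Whitney classes satisfy $w_q(E\otimes\Lambda)=\sum_{j=0}^qw_j(E)w_1(\Lambda)^{q-j}$.
\end{enumerate}

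List the eigenvalues of $\Sigma_I(v)$ in decreasing order, followed by zeros. For $1\le r<2^{\#I}$, let $O_{I,r}\subset S$ be the set where the $r$th eigenvalue is strictly larger than the next. It is open and $Q$-invariant. If $v$ lies in none of these sets, then for every $I$ the first $2^{\#I}$ eigenvalues are equal. As the trace is one, such a $v$ proves the lemma. We therefore suppose that the sets $O_{I,r}$ cover $S$, and derive a contradiction.

Fix $O=O_{I,r}$. The spans of the top $r$ eigenvectors form a vector bundle $V$ over $O$, and $\pi_I(h)V_v=V_{hv}$ by \eqref{eq:equiv}. In the maps $\pi_I(h)\otimes\pi_I(h)$ the signs from \eqref{eq:pauli} appear twice and cancel. These maps thus define an action of $Q$ on $V\otimes(\R^2)^{\otimes I}$ that covers the free action on $O$. The quotient is a vector bundle $E$ over $O/Q$, of rank
\[
q=r2^{\#I}<4^{\#I}.
\]

Let $Q_I$ be the subgroup of elements of $Q$ supported on $I$. For $g\in Q_I$, \eqref{eq:pauli} gives
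\[
\pi_I(g)\pi_I(h)=(-1)^{z_g(h)}\pi_I(h)\pi_I(g),
\]
where $z_g:Q\to\F_2$ is the symplectic pairing with $g$. The $4^{\#I}$ linear forms $z_g$ are distinct. Let $\Lambda_g$ be the line bundle over $S/Q$ associated with the character $(-1)^{z_g}$. Its class $w_1(\Lambda_g)$ is the image of $z_g$, which we denote by the same letter. The bundle map $1\otimes\pi_I(g)$ intertwines the action on $V\otimes(\R^2)^{\otimes I}$ with the same action multiplied by $(-1)^{z_g}$. Hence
\[
E\cong E\otimes\Lambda_g\qquad\text{for every }g\in Q_I.
\]
By (T3), the monic polynomial $\sum_{j=0}^{q-1}w_j(E)Z^{q-j}$, with coefficients in $H^*(O/Q)$, vanishes at every $Z=z_g$. Its degree is less than $4^{\#I}$. So the Vandermonde matrix $(z_g^j)_{g\in Q_I,\,0\le j<4^{\#I}}$ annihilates a vector with one entry equal to $1$. Multiplying by the adjugate matrix shows that the determinant
\[
D_I=\prod_{\{g,g'\}\subset Q_I,\ g\ne g'}(z_g+z_{g'})
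\]
restricts to zero on $O/Q$.

By (T2), the product of the classes $D_I$ over all pairs $(I,r)$ is zero in $H^*(S/Q)$. There are at most $\sum_I2^{\#I}\leq3^t$ pairs, and each $D_I$ has degree at most $16^t$. The product therefore has degree at most $48^t\le L$. But it is the image of a product of nonzero linear forms in a polynomial ring, so it is nonzero by (T1). This contradiction proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

One ordering rule can serve many regions of graphon space at once, provided that the regions are disjoint. We therefore need a cover by small open sets that splits into few disjoint families. The following proposition is proved in Subsection~\ref{sec:cover}.

\begin{proposition}\label{prop:cover}
For $0<\eps<1$ there are $k\le2^{C/\eps^2}$ finite families $\mathcal{F}_1,\dots,\mathcal{F}_k$ of open subsets of $\Wt$ that together cover $\Wt$, such that the sets in each family are pairwise disjoint and have diameter at most $11\eps$.
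\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:cover} with $\eps'=\eps/25$. For each nonempty set $O$ in the families, fix a graphon $U_O$ whose class lies in $O$. If the class of $W_G$ lies in a member $O$ of $\mathcal{F}_a$, which is then unique, put $R_a(G)=M(G,U_O)$. Otherwise put $R_a(G)=G$.

Let $G_j\to W$. Choose $a$ and $O\in\mathcal{F}_a$ containing $W$, and a version $W^*$ with $\cut{U_O-W^*}\le12\eps'$. Since $O$ is open, $R_a(G_j)=M(G_j,U_O)$ for large $j$. Lemma~\ref{lem:match} gives $\limsup_j\cut{W_{R_a(G_j)}-W^*}\le24\eps'<\eps$. This proves (a).

For (b), pick $a\in[k]$ uniformly. We claim that, for all large $n$, every graphon has a version for which the success probability is at least $1/(2k)$. Otherwise there are counterexamples $W_n$ for infinitely many $n$, and by compactness we may assume that $\dcut(W_n,W)\to0$. For each such $n$ take all graphs $G$ on $[n]$ with $\dcut(W_G,W_n)\le r_n$, and arrange all these graphs in one sequence by increasing size. This sequence converges to $W$. Let $a$ and $W^*$ be given by (a), and choose versions $W_n^*$ of $W_n$ with $\cut{W_n^*-W^*}\to0$. For large $n$, every graph $G$ of size $n$ in the sequence satisfies $\cut{W_{R_a(G)}-W_n^*}\le\eps$. By (F3), the success probability for $W_n^*$ is then at least $1/(2k)$, a contradiction.
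\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{sec:cover}

We map pieces of $\Wt$ continuously to spaces of dimension $2^{O(1/\eps^2)}$, with fibers of small diameter.

\paragraph{Step 1: the maps.} Let $s_1(W)\ge s_2(W)\ge\cdots$ be the singular values of $T_W$, and put $s_0=\infty$. They are continuous on $\Wt$ by \eqref{eq:op}, and $\sum_{j\geq1}s_j^2\le1$. The open sets
\[
O_d=\{W:s_d(W)>s_{d+1}(W),\ s_{d+1}(W)<\eps\},\qquad0\le d\le\eps^{-2},
\]
cover $\Wt$, as one sees by letting $d$ be the number of singular values that are at least $\eps$.

For $W\in O_d$, let $\Phi:\R^d\to L^2([0,1])$ be an isometry onto the span of the eigenfunctions belonging to the $d$ eigenvalues of largest modulus. Put
\[
\mathbf{B}=\Phi^*T_W\Phi,\qquad z(x)=\Phi^*W(x,\cdot)\in\R^d,\qquad M_j=\int_0^1z(x)^{\otimes j}\dd x.
\]
Then
\begin{equation}\label{eq:trunc}
|z(x)|\le1,\qquad\Phi\mathbf{B}y=\langle y,z(\cdot)\rangle\quad(y\in\R^d),\qquad\op{T_W-\Phi\mathbf{B}\Phi^*}\le\eps.
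\end{equation}
Let $m=\lceil8\eps^{-2}\rceil$. Since the $M_j$ are symmetric tensors, the data $(\mathbf{B},M_1,\dots,M_m)$ lie in a vector space of dimension
\[
q_d\le d^2+\binom{d+m}{m}\le2^{C/\eps^2}.
\]
Changing $\Phi$ moves the data through an orbit of the orthogonal group of $\R^d$. The invariant polynomials of a compact linear group are finitely generated and separate its orbits. Let $\Theta_d(W)$ be the vector of values of a finite set of generators at the data. Then $\Theta_d$ takes values in a polynomial image of $\R^{q_d}$, which is a semialgebraic set of dimension at most $q_d$ \cite[Section~2.8]{BCR}.

The map $\Theta_d$ is well defined and continuous on $O_d\subset\Wt$. Indeed, a measure preserving bijection does not change it, so it suffices to consider $\cut{W_j-W}\to0$. By \eqref{eq:op} and the gap $s_d>s_{d+1}$, the spectral projections converge in norm. We can thus choose $\Phi_j\to\Phi$. The matrices $\mathbf{B}$ then converge, and the functions $z$ converge in $L^2$. As $|z|\le1$, the moments converge as well.

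\paragraph{Step 2: the fibers.} Suppose that $\Theta_d(W)=\Theta_d(W')$. We can choose $\Phi,\Phi'$ so that $\mathbf{B}=\mathbf{B}'$ and $M_j=M_j'$ for $j\le m$. We show that
\begin{equation}\label{eq:fiber}
\dcut(W,W')\le10\eps.
\end{equation}

Let $X$ be uniform on $[0,1]$, and let $Z$ be an independent standard Gaussian vector in $\R^d$, with law $\gamma$. The density of $z(X)/\eps+Z$ with respect to $\gamma$ is $f=\int_0^1\mathsf{e}_{z(x)/\eps}\dd x$, where $\mathsf{e}_y=\exp(\langle y,\cdot\rangle-|y|^2/2)$. Define $X',Z',f'$ in the same way for $W'$. We have $\langle\mathsf{e}_y,\mathsf{e}_{y'}\rangle_{L^2(\gamma)}=\exp\langle y,y'\rangle$. Expanding this exponential gives
\[
\|f-f'\|_{L^2(\gamma)}^2=\sum_{j>m}\frac{|M_j-M_j'|^2}{j!\,\eps^{2j}}\le4\sum_{j>m}\Big(\frac{e}{j\eps^2}\Big)^j\le4\cdot2^{-m}.
\]
The total variation distance between the two laws is therefore at most $2^{-m/2}\le\eps^2$. So we can couple $(X,Z)$ with $(X',Z')$ in such a way that
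\[
z(X)-z'(X')=\eps(Z'-Z)
\]
outside an event of probability at most $\eps^2$. On that event $|z(X)-z'(X')|\le2$. Hence, for every unit vector $y$,
\begin{equation}\label{eq:dir}
\big(\mathbb{E}\langle y,z(X)-z'(X')\rangle^2\big)^{1/2}\le2\eps+2\eps=4\eps.
\end{equation}

Pull back both graphons, and both isometries, to the coupling of $X$ and $X'$. By \eqref{eq:trunc}, inequality \eqref{eq:dir} says that $\op{(\Phi-\Phi')\mathbf{B}}\le4\eps$. It follows that
\[
\Phi\mathbf{B}\Phi^*-\Phi'\mathbf{B}\Phi'^*=(\Phi-\Phi')\mathbf{B}\Phi^*+\Phi'\mathbf{B}(\Phi-\Phi')^*
\]
has norm at most $8\eps$. By \eqref{eq:trunc} again, the two pulled back kernels differ by at most $10\eps$ in operator norm, and so in cut norm. Now (F1) gives \eqref{eq:fiber}.

\paragraph{Step 3: the families.} Choose open sets $O_d'$ that still cover $\Wt$ and have closures $K_d\subset O_d$. The set $\Theta_d(K_d)$ is compact and has covering dimension at most $q_d$. By \eqref{eq:fiber} and the compactness of $K_d$, each of its points has a neighborhood whose preimage in $K_d$ has diameter at most $11\eps$.

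Every open cover of a compact metric space of dimension at most $q$ has a finite open refinement that is the union of $q+1$ families of pairwise disjoint sets \cite{Ostrand}. Apply this to the neighborhoods just found, take preimages under $\Theta_d$, and intersect them with $O_d'$. Collecting the families for all $d$ gives the proposition, with $k=\sum_d(q_d+1)\le2^{C/\eps^2}$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Both parts use the same tree of templates. For each $i\ge1$, fix a finite ordered set $\mathcal{C}_i$ of graphons such that every graphon is within cut distance $2^{-i}$ of a member. Let $U(\emptyset)=0$ and $U(V_1)=V_1$. For $i\geq2$ and $(V_1,\dots,V_i)\in\mathcal{C}_1\times\dots\times\mathcal{C}_i$, choose recursively a version $U(V_1,\dots,V_i)$ of $V_i$ such that
\begin{equation}\label{eq:tree}
\cut{U(V_1,\dots,V_i)-U(V_1,\dots,V_{i-1})}\le\dcut(V_i,V_{i-1})+2^{-i}.
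\end{equation}

Given $W$, let $V_i(W)$ be the first member of $\mathcal{C}_i$ at distance at most $2^{-i}$ from $W$, and put $U_i(W)=U(V_1(W),\dots,V_i(W))$. By \eqref{eq:tree}, these graphons form a Cauchy sequence in cut norm. The space $\mathcal{W}$ is complete in this norm, because it is weakly compact in $L^2$ and the norm is weakly lower semicontinuous. So $U_i(W)$ converges to a graphon $W^*$, which is a version of $W$.

For (a), let $J(n)$ be the largest $J\in\{0,\dots,n\}$ with $\prod_{i\le J}\#\mathcal{C}_i\le k(n)$. Then $J(n)\to\infty$. For a graph $G$ on $[n]$, list $M(G,U)$ for all templates $U$ of depth $J(n)$. If $G_j\to W$, select the ordering that comes from $U_{J(n(G_j))}(W)$. These templates converge to $W^*$, and by Lemma~\ref{lem:match} so do the selected orderings.

For (b), let $J(n)=\lfloor\log_2(1/r(n))\rfloor$. For $G$ on $[n]$, let $\hat V_i(G)$ be the first member of $\mathcal{C}_i$ at distance at most $2^{-i}+r(n)$ from $W_G$. Put
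\[
\hat U(G)=U(\hat V_1(G),\dots,\hat V_{J(n)}(G)),\qquad R(G)=M(G,\hat U(G)).
\]
Let $G_j$ and $W$ be as in the statement, and fix $i$. For large $j$, the member $V_i(W)$ qualifies in the definition of $\hat V_i(G_j)$, by the prescribed rate. Each earlier member has distance strictly greater than $2^{-i}$ from $W$, so it eventually does not qualify. Hence $\hat V_i(G_j)=V_i(W)$ for all large $j$.

For $i\le J(n)$ we have $\dcut(\hat V_i(G),W_G)\le2^{1-i}$. So along the branch leading to $\hat U(G)$, the right side of \eqref{eq:tree} is at most $7\cdot2^{-i}$. It follows that
\[
\limsup_{j\to\infty}\cut{\hat U(G_j)-U_i(W)}\le7\cdot2^{-i}\qquad\text{for every }i.
\]
Thus $\hat U(G_j)\to W^*$, and Lemma~\ref{lem:match} proves (b). The statement about networks follows from Lemma~\ref{lem:net}(b). \qed

\section{Discussion}\label{sec:discussion}

Positions in $[0,1]$ give a GNN a simple input, but they cannot be recovered stably from the graph. At accuracy $\eps$ the missing information amounts to $\Theta(\eps^{-2})$ bits, however large the graph is.

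Several questions remain. We have not matched the constants in \eqref{eq:main}, and we do not know whether $\eps^2\log\mathcal{N}(\eps)$ converges. The rules in Theorems~\ref{thm:upper} and~\ref{thm:exact} are existence results, and it would be useful to have efficient ones with lists of the same size. The graphons in our lower bound have exponentially many blocks, and their diagonal band narrows as $\eps\to0$. For graphons with a fixed global Lipschitz constant the answer may be much smaller. Finally, one can restrict attention to masks supported in a fixed narrow band around the diagonal. An ordering can hide part of the graph from such filters, and we do not know how many orderings they require.

\appendix

\section{Proofs of Lemmas~\ref{lem:net} and~\ref{lem:match}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $K(x,y)=\sum_i\beta_i\mathcal{G}_i(x,y)\rho_i(y)$, and let $K_n$ equal $K(x_l,x_{l'})$ on $I_l\times I_{l'}$. For a graph $H$ on $[n]$ we have $\Psi_H(x)=\int_0^1K_n(x,y)W_H(x,y)\dd y$. Riemann integrability gives $K_n\to K$ in $L^1$, so
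\begin{equation}\label{eq:out}
\|\Psi_{H_j}-\Psi_U\|_{L^1}=\Big\|\int_0^1K(\cdot,y)\Delta_j(\cdot,y)\dd y\Big\|_{L^1}+o(1).
\end{equation}
For a plain network, the right side is $\|T_{\Delta_j}g\|_{L^1}+o(1)$ with $g=\sum_i\beta_i\rho_i$. Every continuous piecewise linear $g:[0,1]\to[-1,1]$ with $g(0)=0$ and knots at multiples of $1/2N$ arises in this way. As $N$ varies, these functions are $L^1$-dense among measurable functions with values in $[-1,1]$. Since each $T_{\Delta_j}$ is a contraction on $L^1$, part (a) follows.

For (b), approximate $K$ within $\theta$ in $L^1$ by a finite linear combination of indicators of rectangles. The remainder contributes at most $\theta$ to \eqref{eq:out}, because $|\Delta_j|\le1$. Each rectangle contributes at most $\cut{\Delta_j}$ times the modulus of its coefficient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
By (F2), some ordering of $G_j$ is within $o(1)$ of $W^*$ in cut norm. The minimality of $H_j$ gives $\cut{W_{H_j}-U_j}\le\cut{W^*-U_j}+o(1)$, and the triangle inequality completes the proof.
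\end{proof}

\end{document}
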